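\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TC}{\mathsf{TC}}
\newcommand{\Ppoly}{\mathsf{P}/\mathsf{poly}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dec}{\mathrm{dec}}

\title{The Score-Error Threshold for Serial Computation\\ in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model with a constant-depth backbone is confined to $\TC^0$ when its score error is a sufficiently small constant and its data have bounded intrinsic dimension. With an unconstrained score it can run any computation. We locate the boundary between these behaviors. For a model that answers incorrectly with probability at most $\eta$, the critical error is $\log(1/\eta)$ nats. At $(1-\delta)\log(1/\eta)$, the model decides only problems in non-uniform $\TC^0$. This holds for any number of steps and any intrinsic dimension, provided the signal-to-noise ratio is $O(\log n)$. At $(1+\delta)\log(1/\eta)$, it can decide every problem in $\Ppoly$, even if each data distribution is a single point. For polynomial signal-to-noise ratios and logarithmic error, we prove a depth bound below the same threshold that grows roughly as the square root of the information in the data.
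\end{abstract}

\section{Introduction}

A shallow network can gain computational power by being called many times. One pass of a fixed-depth Transformer lies in $\TC^0$ \citep{ms23}, while a chain of thought lets it evaluate polynomial-size circuits \citep{llzm24}. Diffusion models also call their backbone many times. Yet \citet{ssh} prove that the calls add only constant depth when the score is accurate and the data are low-dimensional, because a few steps already reproduce the data distribution. That argument stops once the score error exceeds a small, unspecified constant. It leaves open whether serial computation becomes possible at that point or much later.

Consider a student facing a yes/no question. With probability $2\eta$ she tosses a coin. Otherwise she works out the answer on scratch paper. She is wrong with probability $\eta$. Now grade her by the log-loss of a reference solution that consists of the right answer and a \emph{blank} sheet. Only a lucky guess produces this solution, so her loss is $\log(1/\eta)$, however long her calculation is. To get a lower loss, she would have to be right without scratch work more often than she is wrong altogether. Someone who looked only at her blank sheets could then learn the answer. We prove that diffusion models obey the same arithmetic.

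\begin{tcolorbox}[colback=gray!10,colframe=black,title=\textbf{The Score-Error Threshold}]
At logarithmic signal-to-noise ratio, the power of shallow diffusion models with failure probability $\eta$ jumps from $\TC^0$ to at least $\Ppoly$ as their error crosses $\log(1/\eta)$.
\end{tcolorbox}

This strengthens the theorem of \citet{ssh} in three respects.
\begin{itemize}[leftmargin=*]
\item \textbf{Optimal error.} The small constant is replaced by an exact threshold. The threshold is one bit for a model that barely beats guessing, and it grows without bound as the model becomes more reliable.
\item \textbf{No convergence requirement.} The samples need not resemble the data, and no short run of the sampler is assumed to succeed.
\item \textbf{Larger data.} The signal-to-noise ratio may be $O(\log n)$ in place of $O(1)$, and the intrinsic dimension is unrestricted.
\end{itemize}

\textbf{Contributions.} We (i) prove the collapse to $\TC^0$ below the threshold, (ii) extend it to a depth bound for long outputs, (iii) show that the threshold cannot be raised, and (iv) reduce the depth under the hypotheses of \citet{ssh} from their step count $T$ to $O(\log T+\sqrt{T/\log n})$.

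\section{Diffusion from the Perspective of Its Loss}

\subsection{Framework}

We study decision problems on $n$-bit inputs, and all circuit classes are non-uniform. The model runs the DDPM sampler \citep{ho20} and passes the final sample to a shallow decoder. We scale the data $X$ so that the noise remaining at the end has unit variance in each coordinate.

\begin{definition}[Informal, see Appendix~\ref{app:setting}]
The \textbf{score error} $K$ is the amount by which the likelihood-weighted denoising loss exceeds that of a perfect continuous-time denoiser. The \textbf{ambiguity} $H\le\log2$ is the entropy of the decoder's output on data carrying the final noise. The \textbf{information} $I$ is the mutual information between the data and this noisy copy. The \textbf{signal-to-noise ratio} is $\E\|X\|^2$.
\end{definition}

The threshold applies to the total error $K+H$. When the decoder reads the data reliably, $H$ is close to zero.

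\subsection{Related Works}

\citet{liu25} showed that exact scores in fixed dimension yield $\TC^0$ and that arbitrary vector fields simulate Turing machines, and asked how to quantify the cases in between. \citet{ssh} handled small error using the convergence theorem of \citet{ly24}. \citet{gap26} showed that one evaluation of an exact score recovers a deterministic target of any dimension. For masked diffusion, \citet{jhc26} simulate parallel algorithms by writing their intermediate values into the generated sequence. Our construction also keeps a circuit's intermediate values in the sampler's state. Its new feature is that it pays the least possible score error for doing so.

With accurate scores, sampling takes a number of steps nearly linear in the intrinsic dimension \citep{ccdr26}, or $\widetilde O(\sqrt d)$ parallel rounds in dimension $d$ \citep{anari25}. \citet{xp26} and \citet{kw26} give oracle lower bounds. These works aim to reproduce the data distribution, which our hypotheses need not allow.

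We borrow several techniques. Proposing a stretch of path with constant drift and correcting it by rejection is the method of \citet{anari25}, who also obtain a square-root round count. Comparing evidence lower bounds to choose a label is the idea behind diffusion classifiers \citep{lpdbp23,cj23}. That about $e^{\KL}$ proposals suffice for importance sampling is a theorem of \citet{cd18}. Random evaluation times are used by \citet{sl19}. Like \citet{ssh}, we remove randomness by the method of \citet{hajnal93}.

\section{Below the threshold, diffusion is shallow}

The formal version of the next statement is Theorem~\ref{thm:main}(a,b).

\begin{theorem}[Informal]
Suppose a diffusion model with a $\TC^0$ backbone and any number of steps solves a problem with failure probability at most $\eta\le1/2$, and $K+H\le(1-\delta)\log(1/\eta)$.
\begin{enumerate}[label=(\alph*)]
\item If the signal-to-noise ratio is $O(\log n)$, the problem is in $\TC^0$.
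\item If it is at most $S\log n$ with $2\le S\le\poly(n)$, and $K=O(\log n)$, the problem has polynomial-size threshold circuits of depth
$O\big(\log S+\sqrt{I\log S/\log n}\big)$.
\end{enumerate}
\end{theorem}

The circuit for (a) never runs the sampler. It draws candidate outputs from pure noise and estimates their evidence lower bounds, all in one parallel round. These are lower bounds on the model's likelihoods, so the wrong answer can collect weight at most $\eta$. The bound on the error forces the right answer to collect more. For (b), the candidates come from a simulation that advances by about $\log n$ nats per round.

\textbf{What follows from this?} Part (a) covers an answer made of a constant number of tokens from a polynomial-size vocabulary. If such a model is wrong at most once in a thousand runs, then even nine bits of error give it no serial power. For $m\ge2$ tokens, part (b) bounds the depth by $O(\sqrt{m\log m})$, whereas autoregression makes $m$ dependent calls.

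\section{Above the threshold, diffusion can be serial}

The formal version of the next statement is Theorem~\ref{thm:main}(c).

\begin{theorem}[Informal]
For $2^{-\poly(n)}\le\eta\le1/2$, every problem in $\Ppoly$ is solved with failure probability at most $\eta$ by a diffusion model with a $\TC^0$ backbone and $K+H\le(1+\delta)\log(1/\eta)$. Each data distribution is a single point of constant norm.
\end{theorem}

The model imitates the student of the introduction. One coordinate decides at random whether to guess or to compute, and the others serve as scratch paper.

\textbf{What follows from this?} Low intrinsic dimension and bounded loss do not rule out serial computation. In the regime of part (a), a shallow model of a problem outside $\TC^0$ faces a trade-off: asymptotically, each halving of its failure probability costs one more bit of score error, and one bit is enough.

\begin{thebibliography}{99}\small
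\bibitem[Anari et~al.(2025)]{anari25} N.~Anari, C.~Baronio, CJ~Chen, A.~Haqi, F.~Koehler, A.~Li, T.-D.~Vuong. Parallel sampling via autospeculation. arXiv:2511.07869.
\bibitem[von Bahr and Esseen(1965)]{vbe65} B.~von Bahr, C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.
\bibitem[Chatterjee and Diaconis(2018)]{cd18} S.~Chatterjee, P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28.
\bibitem[Chen et~al.(2026)]{ccdr26} F.~Chen, S.~Chewi, C.~Daskalakis, A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem[Clark and Jaini(2023)]{cj23} K.~Clark, P.~Jaini. Text-to-image diffusion models are zero-shot classifiers. \emph{NeurIPS}.
\bibitem[Diaz Chao et~al.(2026)]{gap26} J.~Diaz Chao, K.~Preechakul, Y.~Liu, Y.~Bai. The seriality gap in video diffusion models. arXiv:2607.13031.
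\bibitem[Guo et~al.(2005)]{gsv05} D.~Guo, S.~Shamai, S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51.
\bibitem[Hajnal et~al.(1993)]{hajnal93} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, G.~Tur\'an. Threshold circuits of bounded depth. \emph{J. Comput. Syst. Sci.} 46.
\bibitem[Hesse et~al.(2002)]{hab02} W.~Hesse, E.~Allender, D.~A.~M.~Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.} 65.
\bibitem[Ho et~al.(2020)]{ho20} J.~Ho, A.~Jain, P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}.
\bibitem[Jiang et~al.(2026)]{jhc26} H.~Jiang, N.~Haghtalab, L.~Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014.
\bibitem[Kou and Wang(2026)]{kw26} Y.~Kou, Y.~Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
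\bibitem[Li et~al.(2023)]{lpdbp23} A.~Li, M.~Prabhudesai, S.~Duggal, E.~Brown, D.~Pathak. Your diffusion model is secretly a zero-shot classifier. \emph{ICCV}.
\bibitem[Li and Yan(2024)]{ly24} G.~Li, Y.~Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.
\bibitem[Li et~al.(2024)]{llzm24} Z.~Li, H.~Liu, D.~Zhou, T.~Ma. Chain of thought empowers transformers to solve inherently serial problems. arXiv:2402.12875.
\bibitem[Liptser and Shiryaev(2001)]{ls01} R.~Liptser, A.~Shiryaev. \emph{Statistics of Random Processes I}, 2nd ed. Springer.
\bibitem[Liu(2025)]{liu25} Y.~Liu. Perfect diffusion is $\TC^0$ -- bad diffusion is Turing-complete. arXiv:2507.12469.
\bibitem[Liu et~al.(2025)]{ssh} Y.~Liu, K.~Preechakul, K.~Kuwaranancharoen, Y.~Bai. The serial scaling hypothesis. arXiv:2507.12549.
\bibitem[Merrill and Sabharwal(2023)]{ms23} W.~Merrill, A.~Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. \emph{TACL} 11.
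\bibitem[Montanari(2023)]{mon23} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
\bibitem[Muroga(1971)]{mur71} S.~Muroga. \emph{Threshold Logic and Its Applications}. Wiley.
\bibitem[Schrijver(1986)]{sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley.
\bibitem[Shen and Lee(2019)]{sl19} R.~Shen, Y.~T.~Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}.
\bibitem[Xun and Price(2026)]{xp26} Z.~Xun, E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\end{thebibliography}

\appendix

\section{Limitations}

Our circuits are non-uniform, and the hypotheses must hold on every input. Above one bit of error, the results concern the stochastic sampler and make no claim about deterministic ones. We prove that the threshold is optimal, but not that the $O(\log n)$ conditions or the depth in part (b) are. The model in part (c) has polynomial ambient dimension, and its backbone outputs can be much larger than the data. We do not claim that training would find it.

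\section{The Threshold Theorem}\label{app:setting}

Logarithms are natural and $h_2$ is the binary entropy. We take $n$ sufficiently large. Constants in $O(\cdot)$ and $\poly(\cdot)$ depend on neither $n$ nor the input. We write $\E[Z;\Gamma]$ for $\E[Z\mathbf 1_\Gamma]$.

\subsection{Problem settings}

A \textbf{task} assigns an answer $A(x)\in\{0,1\}$ to each $x\in\{0,1\}^n$.

A circuit \textbf{reads} $y\in\R^d$ if it receives $\poly(n)$ integers of the form $\lfloor u(y)\rfloor$, truncated to $[-2^p,2^p]$. Here each $u$ is a fixed real affine function and $p\le\poly(n)$. Ordinary fixed-point rounding is a special case.

\begin{definition}\label{def:model}
A \textbf{diffusion model of depth $D=D(n)\ge1$} consists, for each $n$, of:
\begin{itemize}
\item a dimension $d\le\poly(n)$ and a grid $0=t_0<\dots<t_N=1$, with $\Delta_j=t_{j+1}-t_j$ and no bound on $N$;
\item backbones $f_j(x,y)\in\R^d$, $0\le j<N$, with fixed-point outputs of norm at most $F\le\poly(n)$;
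\item a decoder $\dec(x,y)\in\{0,1\}$.
\end{itemize}
Each $f_j$ and the decoder is a threshold circuit of size $\poly(n)$ and depth at most $D$ that receives $x$ and reads $y$. The sampler starts at $Y_0=0$, iterates
\[
Y_{t_{j+1}}=Y_{t_j}+\Delta_jf_j(x,Y_{t_j})+\sqrt{\Delta_j}\,\xi_j
\]
with independent standard Gaussian vectors $\xi_j$, and outputs $\dec:=\dec(x,Y_1)$.
\end{definition}

This is the DDPM update in stochastic localization coordinates \citep{mon23}. Its coefficients are those of \citet[Thm.~2]{ly24}, the result on which \citet{ssh} build.

\subsection{Data and score error}

Each input $x$ has a data distribution on $\R^d$ with finite second moment. We fix $x$ and drop it from the notation. Let $X$ be a data sample, $B$ an independent Brownian motion, and $P$ the law of the path $Y_t=tX+B_t$, $t\in[0,1]$. Let $W$ be Wiener measure. Put
\[
m_t=\E[X\mid Y_t],\qquad v(t)=\E\|X-m_t\|^2,\qquad I=I(X;Y_1),\qquad H=h_2\big(P(\dec=1)\big).
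\]

A \textbf{drift} is a bounded process $g$, adapted to $Y$ and constant on the cells of a finite grid. Let $Q^g$ be the law of the solution of $dY_t=g_t\,dt+dB_t$ with $Y_0=0$, and define
\[
\ell^g=\int_0^1\langle g_t,dY_t\rangle-\frac12\int_0^1\|g_t\|^2dt,
\qquad
K(g)=\frac12\int_0^1\E_P\|g_t-m_t\|^2dt .
\]
The model's drift is $a_t=f_j(x,Y_{t_j})$ for $t\in[t_j,t_{j+1})$. Its sampler has law $Q:=Q^a$, and its \textbf{score error} is $K:=K(a)$.

\subsection{Quoted results}

\begin{enumerate}[label=(F\arabic*)]
\item Under $P$, $m_t=\E[X\mid Y_s,\,s\le t]$. Hence $\E\|m_t-m_s\|^2=v(s)-v(t)$ for $s\le t$, and $\E\|g_t-X\|^2=\E\|g_t-m_t\|^2+v(t)$ for every drift $g$. Also $I=\frac12\int_0^1v(t)\,dt$ \citep{gsv05}.
\item By Girsanov's theorem \citep[Ch.~7]{ls01}, $dQ^g/dW=e^{\ell^g}$, the density $\varphi:=dP/dW$ is a positive function of $Y_1$ alone, and
\[
K(g)=\KL(P\|Q^g)=\E_P[\log\varphi-\ell^g].
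\]
For two data distributions of bounded support, $\KL(P'\|P)=\frac12\int_0^1\E_{P'}\|m'_t-m_t\|^2dt$.
\item Independent centered variables satisfy $\E|\sum_iZ_i|^{3/2}\le2\sum_i\E|Z_i|^{3/2}$ \citep{vbe65}.
\item Iterated addition, iterated multiplication and division of integers are in $\TC^0$ \citep{hab02}.
\end{enumerate}

By (F1), $K$ is the sum of a score-matching term and a discretization term:
\begin{equation}\label{eq:split}
K=\frac12\sum_j\Delta_j\,\E_P\|f_j-m_{t_j}\|^2+\frac12\sum_j\int_{t_j}^{t_{j+1}}\big(v(t_j)-v(t)\big)dt .
\end{equation}
The second term is at most $\frac12v(0)\max_j\Delta_j$, so it vanishes on fine grids in any dimension.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$ and let $\eta=\eta(n)\in(0,\frac12]$. For parts (a) and (b), suppose a diffusion model of depth $D$ satisfies, on every input,
\begin{equation}\label{eq:hyp}
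Q\big(\dec\ne A(x)\big)\le\eta,\qquad K+H\le(1-\delta)\log(1/\eta).
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If $\E\|X\|^2=O(\log n)$, then $A$ has polynomial-size threshold circuits of depth $O(D)$.
\item Let $S(n)\ge2$ and the integer $R(n)\ge1$ be at most $\poly(n)$. If
\[
K=O(\log n),\qquad \E\|X\|^2\le S\log n,\qquad (I+K)(S^{1/R}-1)=O(R\log n),
\]
then $A$ has polynomial-size threshold circuits of depth $O(RD)$.
\item Conversely, let $A\in\Ppoly$ and $\eta\ge2^{-\poly(n)}$. There are a constant-depth model with $\poly(n/\eta)$ steps and point-mass data with $\|X\|=O(1)$ such that, on every input,
\[
Q\big(\dec\ne A(x)\big)\le\eta,\qquad K\le\log(1/\eta)+o(1),\qquad H\le\tfrac\delta2\log2 .
\]
In particular, $K+H\le(1+\delta)\log(1/\eta)$.
\end{enumerate}
\end{theorem}

\textbf{Comment.} If $R\ge\log S$, then $S^{1/R}-1\le2(\log S)/R$. So when $K=O(\log n)$ and $I\le\bar I$ on all inputs, the last condition in (b) holds for
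\begin{equation}\label{eq:R}
R=\Big\lceil\log S+\sqrt{\bar I\log S/\log n}\,\Big\rceil .
\end{equation}
It holds for a constant $R$ if $S\le\poly(\log n)$ and $I+K\le(\log n)^{1-\Omega(1)}$.

\section{One Parallel Round Suffices: Part (a)}

\subsection{Real coefficients}

Once their randomness is fixed, our algorithms evaluate low-degree real polynomials of bits. The next lemma, a variant of the classical bound on threshold weights \citep{mur71}, shows that a circuit can do so exactly.

\begin{lemma}\label{lem:arith}
Let $u$ be a real polynomial of bounded degree in $\poly(n)$ Boolean variables, and let $p\le\poly(n)$. Then $\lfloor u\rfloor$, truncated to $[-2^p,2^p]$, has a constant-depth threshold circuit of size $\poly(n)$. In particular, so does the test $u\ge0$.
\end{lemma}

\begin{proof}
Compute the vector $z$ of monomials by AND gates, so that $u=\langle\alpha,z\rangle$. Let $k_z$ be the required output. Consider the linear program that maximizes $\epsilon\in[0,1]$ over $(\alpha',\epsilon)$ subject to
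\[
\langle\alpha',z\rangle\ge k_z\ \text{ whenever }k_z>-2^p,\qquad
\langle\alpha',z\rangle+\epsilon\le k_z+1\ \text{ whenever }k_z<2^p .
\]
Its value is positive, as $\alpha'=\alpha$ shows. It has $\poly(n)$ variables and integer coefficients of $O(p)$ bits. It therefore has a rational optimal solution of $\poly(n)$ bits, whatever the number of constraints \citep[Ch.~10]{sch86}. This solution gives the same outputs $k_z$. Clear denominators and apply (F4).
\end{proof}

\subsection{A parallel lower bound on the likelihood}

Define $L(y)=\E_W[\ell^a\mid Y_1=y]$, an expectation over a Brownian bridge, and write $L=L(Y_1)$. This is the evidence lower bound, relative to the Gaussian density.

\begin{lemma}\label{lem:elbo}
\begin{enumerate}[label=(\roman*)]
\item $\E_W[e^{L};Y_1\in E]\le Q(Y_1\in E)$ for every Borel set $E$.
\item $\E_P[\log\varphi-L]=K$.
\item Draw $j$ with probability $\Delta_j$ and a standard Gaussian vector $\xi$. Set
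\[
f=f_j\Big(x,\;t_jy+\sqrt{t_j(1-t_j)}\,\xi\Big),\qquad
V=\Big\langle f,\;y-\sqrt{\tfrac{t_j}{1-t_j}}\,\xi\Big\rangle-\tfrac12\|f\|^2 .
\]
The mean $\hat L(y)$ of $J$ independent copies of $V$ satisfies
\[
\E|\hat L(y)-L(y)|=O\big(F(F+\|y\|+\sqrt d)\,J^{-1/3}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is conditional Jensen's inequality applied to $dQ/dW=e^{\ell^a}$.

Since $dP/dW$ depends only on $Y_1$, the measures $P$ and $W$ have the same conditional law given $Y_1$. Thus $\E_PL=\E_P\ell^a$, and (ii) follows from (F2).

On the bridge to $y$, the point $Y_{t_j}$ is distributed as $t_jy+\sqrt{t_j(1-t_j)}\,\xi$. Given this point, the next increment has mean
\[
\Delta_j\frac{y-Y_{t_j}}{1-t_j}=\Delta_j\Big(y-\sqrt{\tfrac{t_j}{1-t_j}}\,\xi\Big).
\]
Hence $\E V=L(y)$. For every grid, $\sum_j\Delta_j(1-t_j)^{-3/4}\le\int_0^1(1-t)^{-3/4}dt=4$. So the $L^{3/2}$ norm of $V$ is at most $F\|y\|+4^{2/3}F\sqrt d+F^2/2$, and (F3) gives (iii).
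\end{proof}

\subsection{The vote}

Draw a path from a proposal $Q^g$, and let it vote for its decoded answer with a probability given by a truncated importance weight. The next lemma shows that the right answer wins. It is the only step that needs the precise threshold.

\begin{lemma}\label{lem:vote}
Assume \eqref{eq:hyp} and fix a constant $C$. There are a constant $\gamma=\gamma(\delta)>0$ and a number $\Lambda\le\poly(n)$, independent of $x$, with the following property. Let $g$ be a drift with $K(g)\le C\log n$, and let $\Gamma$ be an event with $P(\Gamma)\ge1-\gamma$. For $c\in\{0,1\}$ put
\[
p_c=\E_{Q^g}\Big[\min\Big\{1,\frac{e^{L-\ell^g}}{\eta\Lambda}\Big\};\ \Gamma\cap\{\dec=c\}\Big].
\]
Then $p_{1-A(x)}\le1/\Lambda$ and $p_{A(x)}\ge2^{\delta/2}/\Lambda$.
\end{lemma}

\begin{proof}
Choose $\gamma$ with $3\gamma\le\delta/4$ and $h_2(3\gamma)\le\frac\delta4\log2$. Put $\Lambda=\frac2\gamma\exp\big((C\log n+2)/\gamma\big)$.

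\textbf{The wrong answer.} For $c\ne A(x)$, Lemma~\ref{lem:elbo}(i) gives $\eta\Lambda p_c\le\E_W[e^L;\dec=c]\le\eta$. It therefore remains to show that $\Lambda\max_cp_c\ge2^{\delta/2}$.

\textbf{Change of measure.} Let $\pi$ be the random variable equal to $P(\dec=c)$ on the event $\{\dec=c\}$, so that $\E_P[-\log\pi]=H$. Set
\[
G_1=\log\varphi-\ell^g-\log\pi,\qquad G_2=\log\varphi-L-\log\pi .
\]
By (F2) and Lemma~\ref{lem:elbo}, we have $\E_PG_1=K(g)+H$, $\E_PG_2=K+H$, and $\E_Pe^{-G_i}\le1$ for $i=1,2$. Since $dQ^g/dP=e^{\ell^g}/\varphi$,
\begin{equation}\label{eq:avg}
\Lambda\max_cp_c\ \ge\ \Lambda\sum_cP(\dec=c)\,p_c
=\E_P\big[\min\{\Lambda e^{-G_1},\,e^{-G_2}/\eta\};\ \Gamma\big].
\end{equation}

\textbf{Removing the truncation.} The negative part of $G_1$ is at most $e^{-G_1}$. So its positive part has mean at most $K(g)+H+1\le C\log n+2$. By Markov's inequality, the event $\Gamma_1=\Gamma\cap\{\Lambda e^{-G_1}\ge2/\gamma\}$ has $P(\Gamma_1)\ge1-2\gamma$.

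If $P\big(\Gamma_1\cap\{e^{-G_2}/\eta\ge2/\gamma\}\big)\ge\gamma$, then \eqref{eq:avg} is at least $2$ and we are done. Otherwise $\Gamma_2=\Gamma_1\cap\{e^{-G_2}/\eta<2/\gamma\}$ has probability $1-\beta$ with $\beta\le3\gamma$. On $\Gamma_2$ the minimum in \eqref{eq:avg} is its second term. So \eqref{eq:avg} is at least $Z/\eta$, where $Z=\E_P[e^{-G_2};\Gamma_2]\le1$.

\textbf{The right answer.} Jensen's inequality on $\Gamma_2$ and on its complement gives
\[
K+H=\E_PG_2\ \ge\ (1-\beta)\log\frac{1-\beta}{Z}+\beta\log\beta
=(1-\beta)\log\frac1Z-h_2(\beta).
\]
Using \eqref{eq:hyp} and $\log(1/\eta)\ge\log2$, we get
\[
\log\frac1Z\le\frac{1-3\delta/4}{1-\delta/4}\log\frac1\eta\le\Big(1-\frac\delta2\Big)\log\frac1\eta .
\]
Hence $Z/\eta\ge\eta^{-\delta/2}\ge2^{\delta/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $g=0$, so that $Q^g=W$, $\ell^g=0$ and $K(g)\le\frac12\E\|X\|^2=O(\log n)$. Let $\Gamma$ be the whole space. One \emph{run} draws a standard Gaussian vector $y$ and a uniform $U\in(0,1)$. It votes for $\dec(x,y)$ if $\log U\le\hat L(y)-\log(\eta\Lambda)$, and abstains otherwise.

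The function $z\mapsto\min\{1,e^z\}$ is $1$-Lipschitz. By Lemma~\ref{lem:elbo}(iii), some $J\le\poly(n)$ brings the probability of a vote for $c$ within $(2^{\delta/2}-1)/(4\Lambda)$ of $p_c$. By Lemma~\ref{lem:vote} and Hoeffding's inequality, $A(x)$ wins among $O(n\Lambda^2)$ independent runs, except with probability less than $2^{-n}$.

All random choices are independent of $x$. By a union bound, one value of them is correct for all $2^n$ inputs, and we fix it. The resulting circuit evaluates backbones and decoders at polynomially many fixed points, applies quadratic tests to their output bits, and counts votes. By Lemma~\ref{lem:arith} it has polynomial size and depth $D+O(1)$.
\end{proof}

\section{Few Rounds Suffice for Long Outputs: Part (b)}

When the data are large, pure noise is too poor a proposal. We build a better one from the backbone and simulate it in blocks.

\subsection{Definitions}

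A drift $g$ is \textbf{sparse} if there is a grid $0=r_0<\dots<r_M=1$, with $M\le\poly(n)$, such that on each cell $[r_i,r_{i+1})$ the drift has a constant value $g_i$. This value must be either $0$ or the output of one prescribed backbone at one prescribed point among $Y_{r_0},\dots,Y_{r_i}$. Put $h_i=r_{i+1}-r_i$ and $g_{-1}=0$.

The \textbf{cost} of an index interval $[b,b')$ with \textbf{reference} $k\in\{-1,\dots,b\}$ is
\[
\sum_{b\le i<b'}h_i\|g_i-g_k\|^2 .
\]
The interval is \textbf{cheap} if some reference gives cost at most $\log n$. Single cells are cheap, and so are subintervals of cheap intervals.

The \textbf{blocks} of a path are found by starting at index $0$ and repeatedly taking the longest cheap interval. By induction, the $i$th block ends no earlier than the $i$th piece of any partition into cheap intervals. So no such partition has fewer pieces than there are blocks.

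\subsection{Data paths have few blocks}

\begin{lemma}\label{lem:few}
Under the hypotheses of (b), there is a random sparse drift $g$, whose randomness is independent of $x$, with the following property. For each $x$, with probability at least $9/10$,
\[
K(g)=O(\log n)\qquad\text{and}\qquad\E_P[\text{number of blocks}]=O(R).
\]
\end{lemma}

\begin{proof}
\textbf{Thinning the grid.} Choose $h=1/\poly(n)$ with $5hS^2\log n\le1$ and $8F^2h\le\log n$. Draw $s_0$ uniformly from $[0,h)$ and put $s_i=s_0+ih$ for $i\ge-1$. Set $a_s=0$ for $s<0$, and define $g_t=a_{s_i}$ for $t\in[s_i,s_{i+1})$.

For each $t$ we have $g_t=a_{t-\theta}$ with $\theta$ uniform on $[0,h)$. Therefore
\[
\E_{s_0}\int_0^1\E\|g_t-X\|^2dt\le\int_0^1\E\|a_t-X\|^2dt+h\,\E\|X\|^2 .
\]
By (F1), this gives $\E_{s_0}K(g)\le K+\frac12hS\log n$. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:Kg}
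K(g)\le10K+1/S .
\end{equation}
Fix such an $s_0$.

Let $q=S^{1/R}$ and $u_l=q^l/S$ for $-1\le l\le R$. The grid of $g$ consists of $0$, the points $u_l$, each $s_i\in[0,1)$, and the largest $t_j\le s_i$ for each such $s_i$. Thus $g$ is sparse. Its cells have length at most $h$, so each adds at most $4F^2h\le\frac12\log n$ to any cost.

\textbf{The cost of an epoch.} Divide $[0,1)$ into the $R+1$ epochs $[0,u_0)$ and $E_0,\dots,E_{R-1}$, where $E_l=[u_l,u_{l+1})$. We also write $E_{-1}=[u_{-1},u_0)$. On each path, give each epoch its best reference. Let $e(t)=\E_P\|g_t-m_t\|^2$, so that $\int_0^1e=2K(g)$.

With reference $g_{-1}=0$, the first epoch has expected cost
\[
\int_0^{1/S}\E_P\|g_t\|^2dt\le4K(g)+2\log n .
\]
The best cost of $E_l$ is at most the average over $s\in E_{l-1}$ of $\int_{E_l}\|g_t-g_s\|^2dt$. Extend $v$ by zero beyond $1$, so that it remains nonincreasing. For $s\in E_{l-1}$ and $t\in E_l$ we have $s\le t\le q^2s$, and (F1) gives
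\[
\E_P\|g_t-g_s\|^2\le3\big(e(t)+e(s)+v(s)-v(q^2s)\big).
\]
Since $|E_l|=q|E_{l-1}|$, the expected cost of $E_l$ is at most
\[
3\int_{E_l}e(t)\,dt+3q\int_{E_{l-1}}\big(e(s)+v(s)-v(q^2s)\big)ds .
\]

\textbf{Summing.} By (F1), $\int_0^\infty\big(v(s)-v(q^2s)\big)ds=2I(1-q^{-2})$. Also $q(1-q^{-2})\le2(q-1)$. So the expected total cost is at most
\[
2\log n+16qK(g)+12(q-1)I .
\]
By \eqref{eq:Kg} and $q\le S$, we have $qK(g)\le10K+10(q-1)K+1$. By the hypotheses of (b), the expected total cost is $O(R\log n)$.

An epoch of cost $c$ splits into at most $1+2c/\log n$ cheap intervals with the same reference, because every maximal piece except the last costs more than $\frac12\log n$. Summing over the epochs proves the lemma.
\end{proof}

\subsection{One block takes one round}

A \emph{round} is a batch of polynomially many backbone evaluations made in parallel.

\begin{lemma}\label{lem:block}
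Let $g$ be sparse and $1/\poly(n)\le\epsilon\le1/2$. Suppose we know a path up to the start $r_b$ of a block, together with $g_0,\dots,g_b$. Then one round samples that block from its conditional law under $Q^g$, up to total variation distance $2\epsilon$.
\end{lemma}

\begin{proof}
Let $b'$ be the end of the block, and let $k^*$ be the least reference that makes $[b,b')$ cheap. The value $g_i$ is known at time $r_i$. So $r_{b'}$ is a stopping time, and $k^*$ is known at that time. Put $\lambda_0=\log\big(n(M+1)/\epsilon\big)$ and
\[
\lambda_{(k)}=\sum_{b\le i<b'}\Big(\big\langle g_i-g_k,\;Y_{r_{i+1}}-Y_{r_i}-h_ig_k\big\rangle-\tfrac12h_i\|g_i-g_k\|^2\Big).
\]
Then $e^{\lambda_{(k)}}$ is the density, up to time $r_{b'}$, of $Q^g$ with respect to the continuation with constant drift $g_k$.

A \emph{trial} draws $k$ uniformly from $\{-1,\dots,M-1\}$ and fails if $k>b$. Otherwise it continues the path to time $1$ with constant drift $g_k$, and evaluates all the remaining $g_i$ in parallel. It fails if $k^*\ne k$ or $\lambda_{(k)}>\lambda_0$. If it has not failed, it accepts the block with probability $e^{\lambda_{(k)}-\lambda_0}$. Summing over $k$, the probability that it accepts a block in a set $E$ is
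\begin{equation}\label{eq:trial}
\frac{e^{-\lambda_0}}{M+1}\;Q^g\big(E\cap\{\lambda_{(k^*)}\le\lambda_0\}\ \big|\ \text{path up to }r_b\big).
\end{equation}

Under $Q^g$ the increments are $h_ig_i+\sqrt{h_i}\,\xi_i$ with independent standard Gaussian $\xi_i$. Let $c_k$ be the cost of $[b,b')$ with reference $k$. Then
\[
e^{\lambda_{(k)}-c_k}=\exp\Big(\sum_{b\le i<b'}\sqrt{h_i}\,\langle g_i-g_k,\xi_i\rangle-\frac{c_k}2\Big)
\]
is a stopped exponential martingale, so it has mean one. On $\{k^*=k\}$ we have $c_k\le\log n$. Markov's inequality bounds the conditional probability of $\{k^*=k,\ \lambda_{(k)}>\lambda_0\}$ by $ne^{-\lambda_0}$. Summing over $k$, the event excluded in \eqref{eq:trial} has probability at most $\epsilon$.

An accepted block is therefore within distance $\epsilon$ of the desired law, and a trial accepts with probability at least $1/\poly(n)$. Run polynomially many trials, so that all of them fail with probability at most $\epsilon$, and keep the first that accepts. That trial has also computed the values $g_i$ needed for the next block.
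\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\textbf{The algorithm.} Draw $g$ from Lemma~\ref{lem:few} and suppose that its conclusion holds. Take $\gamma$ and $\Lambda$ from Lemma~\ref{lem:vote}. By Markov's inequality, for some $R'=O(R)$ independent of $x$, the event $\Gamma$ that a path has at most $R'$ blocks satisfies $P(\Gamma)\ge1-\gamma$.

A run computes $g_0$ and applies Lemma~\ref{lem:block} up to $R'$ times. It abstains if it has not reached time $1$. Otherwise it draws a uniform $U\in(0,1)$ and votes for $\dec(x,Y_1)$ if
\[
\log U\le\hat L(Y_1)-\ell^g-\log(\eta\Lambda).
\]
Couple the run with $Q^g$ block by block. Its probability of voting for $c$ then differs from $p_c$ by at most $2\epsilon R'+\E_{Q^g}|\hat L-L|$. Since $\E_{Q^g}\|Y_1\|\le F+\sqrt d$, polynomial values of $1/\epsilon$ and $J$ make this less than $(2^{\delta/2}-1)/(4\Lambda)$.

So $A(x)$ wins among $O(\Lambda^2)$ runs with probability at least $9/10$. Including the choice of $g$, the algorithm is correct with probability at least $4/5$. Take the majority of $O(n)$ independent copies and fix all randomness as in part (a).

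\textbf{The circuit.} The grid, and the Gaussian increments of every trial, are now constants. For each cell, store the fixed-point vector $g_k$ used to cross it and a one-hot name of the trial that supplied its noise. Every path position is a real affine function of these bits. By Lemma~\ref{lem:arith}, backbones and decoders can read positions, and the bridge points in $\hat L$, exactly and in constant depth.

The costs, the quantities $\lambda_{(k)}$, $\ell^g$ and $\hat L$ are quadratic in the stored bits and the backbone outputs. By Lemma~\ref{lem:arith}, all tests run in constant depth, simultaneously for all $b,b',k$. Selecting the relevant indices and the first accepted trial also takes constant depth. Each of the $R'+O(1)$ stages thus has polynomial size and depth $O(D)$.
\end{proof}

\section{The Threshold Is Sharp: Part (c)}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take a fan-in-two circuit for $A$ with gates $1,\dots,s$ in topological order and output gate $s$. Pad it so that $n\le s\le\poly(n)$. The state has a \emph{switch} coordinate $y^0$ and a coordinate $y^i$ for each gate.

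The data point is zero except in coordinate $s$, where it equals $\nu(2A(x)-1)$. The decoder outputs $1$ if $y^s\ge0$. Then $H=h_2(\Phi(-\nu))$, where $\Phi$ is the normal distribution function. Fix the constant $\nu$ so that $H\le\frac\delta2\log2$.

\textbf{The model.} Put
\[
\zeta=\frac{\eta}{sn},\qquad \mu=\Big\lceil\sqrt{128\log(1/\zeta)}\,\Big\rceil,\qquad \alpha=2\eta\Big(1-\frac1n\Big).
\]
A one-dimensional Brownian motion leaves $(-\mu/4,\mu/4)$ by time $1$ with probability at most $2e^{-\mu^2/32}\le2\zeta^4$. Divide $[0,\frac12]$ into $\lceil\mu^2/\zeta^4\rceil$ equal steps and $[\frac12,1]$ into $s$ equal steps. The drift is $a=a'+a''$, defined as follows.
\begin{itemize}
\item On the switch, for $t_j<\frac12$, the drift $a'$ is the posterior mean for the prior with mass $\alpha$ at $0$ and mass $1-\alpha$ at $\mu$. This is $\mu\big/\big(1+\frac{\alpha}{1-\alpha}e^{-\mu y^0+\mu^2t_j/2}\big)$.
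\item On coordinate $s$, at all times, $a'$ is $\nu\tanh(\nu y^s)$, the posterior mean for the uniform prior on $\pm\nu$. All other entries of $a'$ are zero.
\item In step $i$ of the second half, the backbone tests whether $y^0\ge\mu/4$. If so, it evaluates gate $i$, reading earlier gates from the signs of their coordinates. It then sets coordinate $i$ of $a''$ to $2s\mu$ if the gate is true and to $-2s\mu$ if it is false. All other entries of $a''$ are zero.
\end{itemize}
We compute both posterior means to within $\zeta^2$, and round the second so that it remains an odd function. Both are affine images of the logistic function. To evaluate it, truncate its argument at $\pm\poly(n)$, sum polynomially many Taylor terms of the exponential, and divide. By (F4), the backbones have constant depth and polynomial size.

By \eqref{eq:split}, the switch drift has score error at most $\zeta^4$ on $[0,\frac12]$ relative to its own prior. The $\tanh$ drift has score error $O(1/s)$ relative to its own prior.

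\textbf{Failure probability.} By (F2) and Pinsker's inequality, the switch path is within total variation distance $\zeta^2$ of the path $t\mapsto\min(t,\frac12)Z+B_t$, where $Z$ is drawn from its prior. When $B$ stays in $(-\mu/4,\mu/4)$, this path passes all $s$ tests if $Z=\mu$ and none if $Z=0$. So under $Q$, no test passes with probability at most $\alpha+3\zeta^2$, and some but not all pass with probability at most $3\zeta^2$. The switch is independent of the noise in the other coordinates.

If no test passes, then $Y^s_1$ has a symmetric density, and the output is wrong with probability $\frac12$.

If all tests pass, step $i$ moves coordinate $i$ by $\pm\mu$. Except with probability $2s\zeta^4$, the noise in every gate coordinate stays below $\mu/4$ in absolute value. The drift $a'$ contributes at most $\nu+1<\mu/2$. By induction, from the end of step $i$ onward the sign of coordinate $i$ is the value of gate $i$. The output is then right.

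The failure probability is therefore at most $\alpha/2+5\zeta^2+2s\zeta^4\le\eta$.

\textbf{Score error.} Consider one coordinate whose data value is an atom of mass $w$ in a prior. Suppose its drift has score error $\epsilon$ relative to that prior. The path law of the atom is at most $1/w$ times the path law of the prior. By the last identity in (F2), the prior's exact posterior mean has error at most $\log(1/w)$ relative to the atom. By the triangle inequality in $L^2$, the drift has error at most
\[
\Big(\sqrt{\log(1/w)}+\sqrt{\epsilon/w}\Big)^2
\]
relative to the atom.

Apply this to the switch on $[0,\frac12]$ with $(w,\epsilon)=(\alpha,\zeta^4)$, and to coordinate $s$ with $(w,\epsilon)=(\frac12,O(1/s))$. Everywhere else, $a'$ and $X$ are both zero. Hence
\[
K(a')\le\log(1/\alpha)+\log2+o(1)=\log(1/\eta)+o(1).
\]
Under $P$ the switch is a Brownian motion, so $a''$ vanishes identically except with probability $2\zeta^4$. Thus $\frac12\int_0^1\E_P\|a''_t\|^2dt\le2s^2\mu^2\zeta^4$, and
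\[
\sqrt K\le\sqrt{K(a')}+\sqrt2\,s\mu\zeta^2 .
\]
Since $K(a')=O(\mu^2)$ and $s\mu^2\zeta^2\le\mu^2\zeta\to0$, we conclude that $K\le\log(1/\eta)+o(1)$.
\end{proof}

\section{Interpretation}

\subsection{Below one bit, the sampler needs no hypothesis}

\begin{corollary}\label{cor:bit}
Parts (a) and (b) of Theorem~\ref{thm:main} remain true if \eqref{eq:hyp} is replaced by
\[
P\big(\dec=A(x)\big)\ge\tfrac12,\qquad K+H\le(1-\delta)\log2 .
\]
\end{corollary}

\begin{proof}
Let $p$ and $q$ be the probabilities of the right answer under $P$ and $Q$. By (F2) and data processing, $K+H\ge-p\log q-(1-p)\log(1-q)$. If $q\le\frac12\le p$, this is at least $-\frac12\log\big(q(1-q)\big)\ge\log2$, a contradiction. So \eqref{eq:hyp} holds with $\eta=\frac12$.
\end{proof}

Part (c), with a constant $\eta$ just below $\frac12$, shows that $\log2$ cannot be replaced by a larger constant unless $\Ppoly=\TC^0$.

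\subsection{The earlier hypotheses give a smaller depth}

\citet{ssh} consider data $x_0$ observed as $\sqrt{1-\sigma_j^2}\,x_0+\sigma_j\xi$ at $T$ noise levels. The score networks $\hat s_j$ have root mean square error $\epsilon_{\rm score}$ over these levels. The intrinsic dimension is $d_\epsilon=\log N_\epsilon/\log(1/\epsilon)$, where $N_\epsilon$ is the $\epsilon$-covering number of the support and $\epsilon=T^{-c_\epsilon}$.

List the ratios $\tau_j=(1-\sigma_j^2)/\sigma_j^2$ in increasing order. For suitable constants, the schedule of \citet{ly24} used there satisfies
\begin{equation}\label{eq:sched}
\tau_1\le T^{-2c_M-1},\qquad \tau_T\le T^{2c_\epsilon},\qquad \tau_{j+1}/\tau_j\le1+\theta,\quad\text{where }\theta=\frac{c_1\log T}{T}.
\end{equation}
The guarantee of \citet{ly24} concerns the data at the lowest noise level. The earlier theorem therefore needs the decoder to be right on such data, and we state this explicitly.

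\begin{corollary}
Given $c_1,c_M,c_\epsilon>0$, there are constants $c$ and $T_0$ such that the following holds for $T_0\le T\le\poly(n)$. Assume \eqref{eq:sched}, and let the score networks and decoder have polynomial size and depth $D$. Suppose that on every input $\E\|x_0\|\le T^{c_M}$, the decoder is right with probability at least $0.99$ on data at the lowest noise level, and
\[
c\Big(\frac{d_\epsilon\log^2T}{T}+\epsilon_{\rm score}\sqrt{\log T}\Big)\le\frac12 .
\]
Then the task has polynomial-size threshold circuits of depth $O\big(D(\log T+\sqrt{T/\log n})\big)$. If $T\le(\log n)^{1-\Omega(1)}$, the depth is $O(D)$.
\end{corollary}

\begin{proof}
\textbf{Changing coordinates.} Put $X=\sqrt{\tau_T}\,x_0$ and $t_j=\tau_j/\tau_T$. The observation at level $j$ is then $\sigma_jY_{t_j}/\sqrt{t_j}$. Define $f_0=0$ and, for $j\ge1$,
\[
f_j(y)=\frac y{t_j}+\frac{\sigma_j}{\sqrt{t_j}}\,\hat s_j\Big(\frac{\sigma_jy}{\sqrt{t_j}}\Big).
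\]
By Tweedie's formula, the same expression with the true score equals $m_{t_j}$.

Let $K_+$ be the part of \eqref{eq:split} that comes from $[t_1,1]$. Since $\Delta_j/t_j\le\theta$, its first term is at most $\frac12\theta T\epsilon_{\rm score}^2$. Its second term is at most $\frac12\int_0^1\big(v(t/(1+\theta))-v(t)\big)dt\le\theta I$.

By (F1), the information of any data distribution is at most half its mean squared distance from a fixed point. Conditioning on the nearest center of an optimal cover therefore gives
\[
I\le\log N_\epsilon+\tfrac12\tau_T\epsilon^2\le c_\epsilon d_\epsilon\log T+\tfrac12=O(T/\log T).
\]
For large $c$ and $T_0$, these bounds give $K_+\le0.01$.

\textbf{Truncating the data.} Condition the data on $\|x_0\|\le100T^{c_M}$, and mark the new quantities with primes. Then $P'\le P/0.99$, and $I'$ obeys the same bound as $I$. Both supports are bounded, because $N_\epsilon$ is finite. So (F2) gives $\frac12\int_0^1\E_{P'}\|m'_t-m_t\|^2dt\le\log(1/0.99)$. The interval $[0,t_1]$ contributes at most $\frac12\tau_1(100T^{c_M})^2\le5000/T$ to $K'$. Hence
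\[
K'\le\frac{5000}T+\frac{2K_+}{0.99}+2\log\frac1{0.99}\le0.05 .
\]
Clip each coordinate of $f_j$ at the bound on $\|X\|$, which does not increase $K'$, and round to inverse-polynomial accuracy. We obtain a model as in Definition~\ref{def:model}, of depth $O(D)$, with $K'\le0.1$.

The decoder errs with $P'$-probability at most $0.011$, so $H'\le0.1$ and $K'+H'<\frac12\log2$. Corollary~\ref{cor:bit} now applies with $S=T^{O(1)}$ and $\bar I=O(T/\log T)$. Both depth bounds follow from the comment containing \eqref{eq:R}.
\end{proof}

\textbf{Comment.} The proof of \citet{ssh} unrolls the sampler and gives depth $O(DT)$. For a $\TC^0$ backbone it yields $\TC^0$ when $T$ is constant, and depth $O(\log^kn)$ when $T=O(\log^kn)$. The corollary yields $\TC^0$ up to $T=(\log n)^{0.99}$, and depth $O\big(\log\log n+(\log n)^{(k-1)/2}\big)$ when $T=O(\log^kn)$.

\end{document}
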